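\documentclass[onecolumn]{article}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{\LARGE\bf Globally Stable Supervised Control and the Limit of\\ Overload Recovery on Damped Aircraft DC Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A battery converter on a More Electric Aircraft must charge the battery in normal operation and relieve the generator during an overload. This paper determines how fast the relief can be if stability is required on every DC grid with a given incremental conductance $G$ at the converter terminals. Let $P_c$ and $P_d$ be the charge and discharge power ratings, $\bar v$ the bus voltage at which overload begins, and $\Gamma$ the normalised integral gain of the recovery. For a lossless converter with no battery-side capacitor and a step-up ratio above $2+P_c/P_d$, the exact threshold is $G\bar v^2=\max\{P_c,(\Gamma-1)P_d\}$. Below it, every decentralised controller with a finite-dimensional, grid-independent linearisation is unstable on some such grid. At or above it, an explicit memoryless law is globally asymptotically stabilising on all of them, provided that the steady-state voltages lie in a stated range around $\bar v$. The stability result covers any number of converters, nonlinear loads, duty-cycle bounds, all changes of mode and general monotone droop or priority specifications. No region of attraction or dwell time is needed. A small battery-side capacitor moves both bounds by explicit amounts; for a published aircraft case study they are $4.57$\,S and $4.85$\,S.
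\end{abstract}

\section{Introduction}
On recent airliners, functions such as cabin pressurisation and ice protection have moved from bleed air to the electric network~\cite{sarlioglu}. In such a More Electric Aircraft the generators are heavy, and their size is set by the loads that they must carry for more than a few seconds. A battery that takes over the excess load quickly enough therefore saves weight.

Cavallo, Canciello and Russo~\cite{ccr} studied this idea for a Buck-Boost Converter Unit (BBCU) between a high voltage (HV) bus and a low voltage (LV) battery. In Mode~1 the battery is charged at constant current. In Mode~2 the generator current is held at its limit, and the overload must be removed within $5$\,s. Each mode has its own adaptive sliding controller, which is shown to be locally stable. Since switching between stable configurations can be unstable, the supervisor consults estimates of the Regions of Attraction (ROA) and relaxes the generator limit when they do not cover a transition. The analysis concerns one converter and one resistive load.

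Two questions lie behind that design. Can the supervised system be made globally stable when neither the loads nor the rest of the grid are known? And how fast can the overload be removed without losing this guarantee?

Several lines of work come close. Controllers based on the incremental energy are globally stabilising when the equilibrium is known~\cite{sanders,zonetti}. Otherwise one estimates the unknown parameters of a given model~\cite{hernandez,beneux} or accepts a steady-state deviation~\cite{zonetti}. Plug-and-play designs by passivity are well developed for buck converters, whose input enters linearly~\cite{nahata,malan}. For boost converters with unknown loads, \cite{cucuzzella} regulates the voltages of a network by using derivatives of the measurements, with a single objective and no current limits. Sufficient stability conditions for a current-limiting droop controller are given in~\cite{braitor}. Recently, \cite{monir} obtained decentralised switching policies with safety and practical voltage regulation, and \cite{sun} bounded the small-signal passivity index attainable by cascaded PI control. To our knowledge, no earlier result combines global stability across changes of objective with a matching limit for general controller structures.

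This paper gives both. The grid is described only by a lower bound $G$ on its incremental conductance at each converter. The speed of recovery is measured by a gain $\Gamma$, which is inversely proportional to the excess charge drawn from the generator after a small load step. Let $P_c$ and $P_d$ be the charge and discharge power ratings, and let $\bar v$ be the voltage at which overload begins. For the lossless converter of~\cite{ccr}, with the LV capacitor neglected, the decisive condition is
\begin{equation}\label{eq:threshold}
G\bar v^2\ \ge\ \max\{P_c,\ (\Gamma-1)P_d\}.
\end{equation}
If it fails, every decentralised controller with a finite-dimensional, grid-independent linearisation is unstable on some linear grid of the class (Theorem~\ref{thm:limit}). If it holds, an explicit memoryless law is \emph{globally} asymptotically stabilising on every grid of the class, linear or not, and for any number of converters (Theorem~\ref{thm:global}). The second statement needs a step-up ratio above $2+P_c/P_d$ and an operating point whose voltages lie in a stated range around $\bar v$. The initial state is arbitrary. Thus saturation, changes of mode and large signals require no more damping than the small-signal problem does. Both theorems allow a small LV capacitor, with explicit corrections, and Theorem~\ref{thm:global} also covers droop curves and longer lists of priorities.

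Some ingredients are classical. The network argument uses equilibrium-independent dissipativity~\cite{hines}. The limit combines the necessity of passivity for coupled stability~\cite{colgate} with interpolation at a right half-plane zero~\cite{youla,seron}. Near a Mode~2 equilibrium our law agrees to first order with the static voltage feedback of Rodriguez, Ortega, Escobar and Barabanov~\cite{rodriguez}, which was designed for one boost converter with a resistive load and a gain below one (see also~\cite{fang}). The main new step is a continuation of that feedback to all voltages and currents which keeps the optimal dissipation inequality, for equilibria in every mode.

Section~\ref{sec:model} describes the converters, their objectives and the grid. Section~\ref{sec:control} proves the limit and then treats the low-level law and the supervised system. Section~\ref{sec:numbers} evaluates the results on the data of~\cite{ccr}, and Section~\ref{sec:concl} concludes.

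\section{BBCU and Grid Model}\label{sec:model}
Let $i$ be the inductor current of a BBCU, positive when charging, and let $v$ and $w$ be its HV and LV voltages. These are the variables $x_1,x_2,x_3$ of~\cite{ccr}. The battery has voltage $E_L>0$ and resistance $R_L>0$. The unit obeys
\begin{equation}\label{eq:unit}
L\frac{di}{dt}=uv-w,\qquad \tau\dot w=e(i)-w,\qquad c=ui,
\end{equation}
where $e(i)=E_L+R_Li$, $\tau=R_LC_L$, $c$ is the current drawn from the HV bus, and $u\in[0,1]$ is the duty cycle. Binary inputs are treated in Corollary~\ref{cor:pwm}. We allow $C_L=0$, in which case $w=e(i)$. The effect of the LV capacitor is measured by
\[
\varepsilon=R_L^2C_L/L ,
\]
which equals $4\cdot10^{-4}$ in~\cite{ccr}.

The charging current is $I_c>0$ and the discharge limit is $I_d$, with $0<I_d<E_L/(2R_L)$. The steady battery power $P(i)=i\,e(i)$ is then strictly increasing on $[-I_d,\infty)$. Put
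\[
P_c=P(I_c),\qquad P_d=-P(-I_d),\qquad r=P_c/P_d .
\]

The objectives of a unit are given by a nondecreasing set-point function $V$ on $(-I_d,I_c)$, with finitely many jumps, infimum $\bar v>0$ and finite supremum $\hat v$. The jumps and the two endpoints are called \emph{break points}. Write $V_-$ and $V_+$ for the left and right limits, with the conventions $V_-(-I_d)=0$ and $V_+(I_c)=\infty$. The unit must come to rest on the curve
\begin{equation}\label{eq:curve}
\mathcal C=\{(i,v):\ -I_d\le i\le I_c,\ v>0,\ V_-(i)\le v\le V_+(i)\}.
\end{equation}

In~\cite{ccr} the generator current is $I_g=(E_H-v)/R_H$ and its limit is $I_{OL}$. This is the case $V\equiv\bar v=E_H-R_HI_{OL}$, for which $\mathcal C$ consists of three branches and their two junctions:
\begin{itemize}
\item Mode 1: $i=I_c$ and $v>\bar v$, so the battery is charged and there is no overload;
\item Mode 2: $v=\bar v$ and $-I_d<i<I_c$, so the generator is held at its limit;
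\item Mode 3: $i=-I_d$ and $v<\bar v$, so the battery gives all that it may.
\end{itemize}
The third branch is not considered in~\cite{ccr}. An increasing $V$ describes droop. A jump of $V$ describes a further constant-current mode, such as the idle band of DC-bus signalling~\cite{schonberger}.

Now let $n$ units, which may all be different, be connected to the grid
\begin{equation}\label{eq:grid}
M\dot\xi=-N(\xi)-\sum_{j=1}^n b_jc_j,\qquad v_j=b_j^T\xi .
\end{equation}
Here $\xi$ collects the HV capacitor voltages and the line currents, $M=M^T>0$, and $N$ is locally Lipschitz. The vectors $b_j$ are linearly independent, as happens when each unit has its own HV capacitor. Given $G=(G_1,\dots,G_n)$ with $G_j\ge0$, the grid is called \emph{$G$-damped} if for some $\alpha>0$ and all $\xi,\xi'$
\begin{equation}\label{eq:damped}
(\xi-\xi')^T\bigl(N(\xi)-N(\xi')\bigr)\ \ge\ \sum_j G_j\bigl(b_j^T(\xi-\xi')\bigr)^2+\alpha|\xi-\xi'|^2 .
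\end{equation}
The grid of~\cite{ccr} is $C_H\dot v=(E_H-v)/R_H-v/R_D-c$, and it is $(1/R_H)$-damped for every load $R_D$. More generally, take any graph of lossy $RL$ lines with a capacitor at each bus. Then \eqref{eq:damped} holds if the net current drawn by the loads and generators has slope uniformly above $G_j$ at the bus of unit $j$, and uniformly positive slope at the other buses.

An \emph{operating point} is a state with
\[
(i_j^*,v_j^*)\in\mathcal C_j,\qquad w_j^*=e_j(i_j^*),\qquad N(\xi^*)+\sum_jb_jc_j^*=0,\qquad\text{where } c_j^*=P_j(i_j^*)/v_j^* .
\]
Each unit has a tolerance $\theta>0$, and the operating point is \emph{in range} if every unit satisfies
\begin{equation}\label{eq:range}
|v^*-V(i)|\le\theta\,V(i)\qquad\text{for all } i\in(-I_d,I_c).
\end{equation}
This restricts the steady state only. The controllers know neither $M$, nor $N$, nor the operating point. The index $j$ is omitted when one unit is discussed.

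\section{BBCU Control}\label{sec:control}
We first derive a restriction which comes from the converter itself. The low-level law and its supervisor are then designed so as to meet it.

\subsection{Structural Limit of the BBCU}\label{sec:limit}
In this subsection $n=1$ and $V\equiv\bar v$. A tilde denotes the deviation from an operating point.

A controller acting on $(i,v,w)$ is called \emph{regular} if it has the following property at every point $(i^*,v^*)$ of Mode~1 or Mode~2 that is in range. The controlled unit has a steady state there, and its linearisation is
\[
\tilde\imath=K(s)\,\tilde v ,
\]
where $K$ is real rational, possibly improper or unstable, and depends on the grid only through $(i^*,v^*)$. In Mode~1 we require $K(0)=0$, which says that the charging current has no steady error. For a sliding controller one linearises the equivalent dynamics. The controller may have any order and may use all the parameters of the unit.

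On a linear grid of admittance $Y_g$, let $Y$ be the admittance of the linearised unit. The loop is called \emph{linearly stable} if
\begin{equation}\label{eq:loop}
\frac1{Y_g+Y}\qquad\text{and}\qquad\frac{K}{Y_g+Y}
\end{equation}
are well defined and have no pole in $\operatorname{Re}s>0$. These are the transfer functions from a current injected into the bus to $\tilde v$ and $\tilde\imath$, so this is a very weak requirement.

In Mode~2 the \emph{recovery gain} is
\begin{equation}\label{eq:Gamma}
\Gamma(i^*)=\frac{L\bar v}{w^*}\,\lim_{s\to0}sK(s).
\end{equation}
To see its meaning, let a small load step lower the battery current by $\Delta i$. By the final value theorem, an asymptotically stable linearised loop draws from the generator the excess charge
\[
\int_0^\infty(I_g-I_{OL})\,dt=\frac{L\bar v\,\Delta i}{R_Hw^*\,\Gamma}.
\]
For example, the two adaptive sliding laws of~\cite{ccr} give $K=k^*s/(s+\gamma_1v^*)$ and $K=k^*+\gamma_2\bar v/s$, where $k^*=i^*/v^*$. They are of the above form, with $\Gamma=L\gamma_2\bar v^2/w^*$.

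\begin{thm}[Limit of Overload Recovery]\label{thm:limit}
Let $V\equiv\bar v$ and $\varepsilon<1$. Suppose that a regular controller is linearly stable at every Mode~1 or Mode~2 operating point in range of every linear $G$-damped grid. Then
\begin{equation}\label{eq:limit}
G\bar v^2\ge P_c\qquad\text{and}\qquad(1-\varepsilon)\,\Gamma(i^*)\le1+\frac{G\bar v^2}{|P(i^*)|}\quad\text{for } -I_d<i^*<0 .
\end{equation}
\end{thm}

\begin{proof}
Whatever the control, \eqref{eq:unit} gives $vc=i\,(w+L\,di/dt)$. Linearising this identity, we obtain
\begin{equation}\label{eq:Y}
Y(s)=\frac{D(s)K(s)-c^*}{v^*},\qquad D(s)=w^*+i^*\Bigl(Ls+\frac{R_L}{1+\tau s}\Bigr).
\end{equation}

We first show that $H=Y+G$ is positive real. For positive $a,C,L',R'$, the grid
\[
C\dot v=I_0-(G+a)v-J-c,\qquad L'\dot J=v-R'J
\]
is $G$-damped, and $I_0$ can be chosen so that $(i^*,v^*)$ is an operating point. Its admittance satisfies
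\[
Y_g(s)-G=a+Cs+\frac1{R'+L's}.
\]
Fix $s$ with $\operatorname{Re}s>0$. As the parameters vary, the last term runs through all positive combinations of $1$ and $\bar s$. Hence $Y_g(s)-G$ takes every positive real value, and every nonzero value whose argument is smaller in modulus than $|\arg s|$. By linear stability, $-H(s)$ is none of these values.

In particular $H$ omits $(-\infty,0)$ in the open right half-plane. If $H$ is constant, it is nonnegative. Otherwise the open mapping theorem shows that it has neither zeros nor poles there. Then $\arg H$ is a bounded harmonic function with $|\arg H(s)|\le\pi-|\arg s|$. Its boundary values are at most $\pi/2$ in modulus, except possibly at $0$ and $\infty$. The maximum principle for bounded harmonic functions allows finitely many exceptional boundary points, so $\operatorname{Re}H\ge0$ in the half-plane.

In Mode~1, $K(0)=0$ gives $0\le H(0)=G-P_c/{v^*}^2$. Letting $v^*\downarrow\bar v$ proves the first inequality.

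In Mode~2, let $I=-i^*>0$. Then $D(0)=E_L-2R_LI>0$ and
\[
D(s)=D(0)-ILs\Bigl(1-\frac{\varepsilon}{1+\tau s}\Bigr).
\]
So $D$ has a real zero $s_0>0$, and
\begin{equation}\label{eq:zero}
D(0)/s_0\ge(1-\varepsilon)IL .
\end{equation}
If $K$ had a pole at $s_0$, then $(Y_g+Y)/K=D/\bar v+(Y_g-c^*/\bar v)/K$ would vanish there, and the second function in \eqref{eq:loop} would be unstable. Hence $K(s_0)$ is finite, and
\[
H(s_0)=G+|P(i^*)|/\bar v^2
\]
for every controller.

A rational positive real function has at most a simple pole at the origin. Its residue $H_0$ is nonnegative, and $H-H_0/s$ is again positive real~\cite{brune}. By \eqref{eq:Gamma} and \eqref{eq:Y}, $H_0=D(0)\Gamma w^*/(L\bar v^2)$. Using \eqref{eq:zero} and $Iw^*=|P(i^*)|$, we get
\[
G+\frac{|P(i^*)|}{\bar v^2}=H(s_0)\ \ge\ \frac{H_0}{s_0}\ \ge\ (1-\varepsilon)\,\Gamma\,\frac{|P(i^*)|}{\bar v^2},
\]
which is the second inequality.
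\end{proof}

\subsection{Low-Level Control}\label{sec:low}
We return to a general $V$. Choose a gain $\kappa$ and rough bounds $w_\pm$ on the battery voltage, and assume
\begin{equation}\label{eq:design}
0<w_-<e(-I_d),\qquad e(I_c)<w_+\le\frac{\bar v}{2+r},\qquad \kappa\ge r,\qquad \theta\le\min\{\tfrac12,\kappa\}.
\end{equation}
Such bounds exist when the step-up ratio $\bar v/e(I_c)$ exceeds $2+r$. On a $270$\,V/$28$\,V aircraft grid this ratio is about nine. Let $\rho=\bar v/w_+-1$, so that $\rho\ge1+r$, and let $\hat w$ be the projection of $w$ onto $[w_-,w_+]$.

For a set point $V\ge\bar v$ the low-level law is
\begin{equation}\label{eq:low}
u_V(v,w)=\frac{\hat w}{V}\bigl(1+p(y)\bigr),\qquad y=\frac vV-1,\qquad
p(y)=\begin{cases}\dfrac{\kappa y}{1-\kappa y},& y\le0,\\[3mm]
\min\Bigl\{\dfrac{\kappa y}{1+y},\,\rho\Bigr\},& y\ge0 .\end{cases}
\end{equation}
Since $-1<p\le\rho$, we always have $0<u_V\le1$. Define
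\[
\phi(y)=\frac{y+p+yp}{1+\kappa},\qquad q(y)=\kappa y-p ,
\]
so that
\begin{equation}\label{eq:uv}
u_Vv-\hat w=(1+\kappa)\,\hat w\,\phi(y).
\end{equation}
Thus the inductor itself integrates the voltage error, and the controller needs no state. Direct substitution gives
\begin{align}
y\le0:&\qquad \phi=y(1+p)=p/\kappa,\qquad q=-\kappa^2y^2/(1-\kappa y);\label{eq:neg}\\
y\ge0:&\qquad 0\le p/\kappa\le\phi\le y,\qquad q\ge0;\label{eq:pos}\\
y\ge0,\ p<\rho:&\qquad \phi=y,\qquad q=\kappa y^2/(1+y).\label{eq:unsat}
\end{align}
In all cases $\phi$ has the sign of $y$, lies between $0$ and $y$, and satisfies $\phi\le y(1+p)$.

The shape of $p$ is chosen for the next Lemma. In it, $h$ and $h^*$ will be the present and the final battery power divided by $P_d$, and $\Psi$ will be the incremental power supplied to the unit and to a parallel conductance. The Lemma bounds $\Psi$ from below by a multiple of $\phi$, and the multiplier does not depend on the bus voltage. By \eqref{eq:uv}, that multiplier can be integrated in $i$ to give a storage function.

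\begin{lem}[Large-Signal Inequality]\label{lem:scalar}
Assume \eqref{eq:design}. Let $k\ge\kappa$, $h,h^*\in[-1,r]$, $d=|y^*|\le\theta$, and
\[
\Psi(y)=(y-y^*)\Bigl(h\bigl(1+p(y)\bigr)-\frac{h^*}{1+y^*}\Bigr)+k(y-y^*)^2 .
\]
Define $\sigma$ in the following two cases:
\begin{align*}
\text{\rm(a)}&\quad y^*\ge0,\ h\le h^*: &\sigma&=h-\frac{h^*}{1+d}-\kappa d\,(2+h);\\
\text{\rm(b)}&\quad y^*\le0,\ h\ge h^*,\ k(1-d)\ge h^*: &\sigma&=h-h^*+|h^*|\,d\,\Bigl(\kappa+\frac1{1-d}\Bigr).
\end{align*}
Then $\Psi(y)\ge\sigma\phi(y)$ for all $y\in\mathbb R$. Moreover, $|\sigma|\le(2+r)(1+\kappa\theta)$, with $\sigma\le h-h^*$ in case {\rm(a)} and $\sigma\ge h-h^*$ in case {\rm(b)}.
\end{lem}

\begin{proof}
\emph{Case (a).} It suffices to take $k=\kappa$. Put $\ell=1+h\ge0$, $\beta=h^*/(1+d)-h$ and $a=\beta+\kappa d$. Then
\[
\sigma=-a-\kappa\ell d,\qquad \Psi=(y-d)(\ell p+q-a),\qquad |\beta|\le1+r\le\rho .
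\]
Since $h^*\le r\le\kappa$,
\begin{equation}\label{eq:a}
a=h^*-h+\kappa d-\frac{h^*d}{1+d}\ \ge\ h^*-h+\frac{\kappa d^2}{1+d}\ \ge0 .
\end{equation}
This gives $\sigma\le h-h^*$. Also $|\sigma|\le1+r+\kappa\theta(2+r)$.

For $y\le0$, \eqref{eq:neg} yields
\[
\Psi=(|y|+d)(\ell|p|+|q|+a)\ge\ell d|p|+a|y|\ge(\kappa\ell d+a)|\phi|=\sigma\phi .
\]
For $y\ge0$ we write
\[
\Psi-\sigma\phi=\ell yp+\ell d(\kappa\phi-p)+(y-d)(q-a)+a\phi ,
\]
where the first two terms are nonnegative by \eqref{eq:pos}.

If $p<\rho$, the last two terms add up to $(y-d)q+ad$. This is clearly nonnegative for $y\ge d$. It is also nonnegative for $y<d$, because then $q\le\kappa d^2/(1+d)\le a$ by \eqref{eq:unsat} and \eqref{eq:a}.

If $p=\rho$, then $\kappa y\ge\kappa\phi\ge\rho$. With $\chi=\kappa(y-d)$ we have $q-a=\chi-\rho-\beta$, and therefore
\[
\kappa(\Psi-\sigma\phi)\ \ge\ \ell\rho^2+\chi(\chi-\rho-\beta)+a\rho\ =\ \ell\rho^2+(\chi-\rho)(\chi-\beta)+\kappa d\rho .
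\]
Suppose $\beta\ge0$. The middle product is negative only for $\beta<\chi<\rho$. There $\rho-\chi\le\kappa d$ and $\chi-\beta\le\rho$, so the product is at least $-\kappa d\rho$. Suppose instead $\beta<0$. Then $h^*/(1+d)<h\le h^*$, which forces $h>0$ and $\ell>1$, and the product is at least $-(\rho-\beta)^2/4\ge-\rho^2$. In both cases the sum is nonnegative.

\emph{Case (b).} Put $X=1/(1-d)\le2$ and $b=d(\kappa+X)$. Then $X-1=dX\le1$ and $\sigma=h-h^*+|h^*|b$. The claims on $\sigma$ follow from $h-h^*+|h^*|\le2+r$ and $|h^*|\le1+r$. We have
\[
\Psi=(h-h^*)(y+d)(1+p)+\Psi_1,\qquad \Psi_1=(y+d)\bigl(h^*(p-dX)+k(y+d)\bigr).
\]
The first term is at least $(h-h^*)y(1+p)\ge(h-h^*)\phi$. It remains to show that $\Psi_1\ge|h^*|b\phi$.

Let $h^*\le0$. Since $k\ge|h^*|\kappa$, we have $\Psi_1\ge|h^*|(y+d)(q+b)$. For $y\ge0$, $(y+d)(q+b)\ge by\ge b\phi$. For $y=-x<0$, \eqref{eq:neg} gives the identity
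\[
(1+\kappa x)\bigl[(y+d)(q+b)-b\phi\bigr]=db+\kappa x(\kappa x-b)(x-d).
\]
The last product is negative only for $d<x<b/\kappa$. There its modulus is at most
\[
\frac{b\,(b-\kappa d)^2}{4\kappa}=\frac{b\,d^2X^2}{4\kappa}\le db ,
\]
because $X\le2$ and $d\le\kappa$.

Let $h^*>0$. Since $k\ge h^*X$, we have $\Psi_1\ge h^*(y+d)(p+Xy)$. For $y\ge0$,
\[
b\phi=d\bigl[(1+\kappa)\phi+(X-1)\phi\bigr]\le d\,(p+yp+Xy)\le(y+d)(p+Xy).
\]
For $y=-x<0$, \eqref{eq:neg} gives $p+Xy=(\kappa+X+\kappa Xx)\phi$, and
\[
(d-x)(\kappa+X+\kappa Xx)=b-x\bigl(X+\kappa(1-dX)\bigr)-\kappa Xx^2\le b .
\]
Multiplying by $\phi<0$ completes the proof.
\end{proof}

\subsection{High-Level Control}\label{sec:high}
The supervisor reads the inductor current only. It selects
\begin{equation}\label{eq:sup}
u=\begin{cases}1,& i<-I_d,\\ u_{V(i)}(v,w),& -I_d<i<I_c,\\ 0,& i>I_c .\end{cases}
\end{equation}
At a break point, $u$ may take any value between its two one-sided limits in $i$. The closed loop is then a differential inclusion whose right-hand side is upper semicontinuous, with nonempty compact convex values. Solutions exist from every state, and they include all sliding motions~\cite{filippov}. The constant-current modes are sliding motions at the break points. All statements below refer to \emph{every} solution.

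Define the constants
\begin{gather*}
\delta=\frac{\kappa P_d}{\bar v^2},\qquad m=\min\{w_-,\ e(-I_d)-w_-,\ w_+-e(I_c)\},\qquad \Lambda=1+\frac{\kappa w_+}{\bar v},\\
A=\frac{P_d(2+r)(1+\kappa\theta)+2\delta\theta\hat v^2}{\bar v\,e(-I_d)},\qquad B=\frac{I_c+I_d}{m},\qquad Q_0=\frac1{R_L}+2\delta+\frac{A\bar v}{4m(1+\kappa)},
\end{gather*}
and
\begin{equation}\label{eq:eta0}
\eta_0=\varepsilon\Lambda\sqrt{2A^2+B^2}+4\varepsilon^2\Lambda^2Q_0 .
\end{equation}
The important one is $\delta$. The others serve only to bound the effect of the LV capacitor, and $\eta_0=0$ when $C_L=0$. From now on
\[
z=w-e(i),\qquad F=L\frac{di}{dt}=uv-w,\qquad \tilde v=v-v^* .
\]

\begin{lem}[Dissipativity across the Modes]\label{lem:diss}
Assume \eqref{eq:design} and $\eta_0<\eta\le\delta$. Let $(i^*,v^*)\in\mathcal C$ satisfy \eqref{eq:range}. Then there are constants $Q,\mu>0$ and a locally Lipschitz, radially unbounded function $S$, with $S(i^*)=0$ and $S>0$ elsewhere, such that every solution of \eqref{eq:unit}, \eqref{eq:sup} with any continuous input $v$ satisfies
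\begin{equation}\label{eq:diss}
\frac{d}{dt}\bigl(S(i)+Q\tau z^2\bigr)\le\tilde v\,(c-c^*)+(\delta+2\eta)\tilde v^2-\mu F^2\qquad\text{almost everywhere.}
\end{equation}
\end{lem}

\begin{proof}
Put $W=\tilde v(c-c^*)+\delta\tilde v^2$ and $Q=Q_0+(2A^2+B^2)/(4\eta)$. Note that $v^*\ge\bar v/2>w_+>w^*$, so $c^*=i^*w^*/v^*$ lies in $[-I_d,I_c]$. We define $S'$ away from the break points, set $S(i^*)=0$, and prove in four cases that
\begin{equation}\label{eq:step}
\dot S\le W+2\eta\tilde v^2-\frac{\eta}{4\Lambda^2}F^2+Qz^2 .
\end{equation}
We shall use $\eta/(4\Lambda^2)\le\delta/2$.

\emph{Case 1: $-I_d<i<I_c$ and $i$ is not a break point.} Write $V=V(i)$ and $e=e(i)$, and take
\[
h=\frac{P(i)}{P_d},\qquad h^*=\frac{P(i^*)}{P_d},\qquad y^*=\frac{v^*}{V}-1,\qquad k=\frac{\kappa V^2}{\bar v^2}.
\]
Since $P$ and $V$ are monotone, case (a) of Lemma~\ref{lem:scalar} applies for $i<i^*$ and case (b) for $i\ge i^*$. For the last hypothesis of (b), note that $h^*>0$ implies $v^*\ge\bar v$, and then $k(1-d)=\kappa Vv^*/\bar v^2\ge\kappa\ge h^*$. With the resulting $\sigma=\sigma(i)$, define
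\begin{equation}\label{eq:S}
g=P_d\,\sigma-2\eta V^2y^*,\qquad S'(i)=\frac{Lg}{(1+\kappa)\,e}.
\end{equation}
Then $g$ has the sign of $i-i^*$, and $|g|/e\le A\bar v$.

If $\hat w$ were equal to $e$, we would have $W=P_d\Psi(y)$. Since $|\hat w-e|\le|z|$ and $(1+p)/V\le1/w_+$, replacing $e$ by $\hat w$ changes $c$ by at most $B|z|$. Furthermore,
\[
(y-y^*)^2-(\phi^2-2y^*\phi)=(y-y^*-\phi)^2+2\phi(y-\phi)\ge0 .
\]
As $\tilde v=V(y-y^*)$, these two facts and Lemma~\ref{lem:scalar} give
\begin{equation}\label{eq:c1}
W+\eta\tilde v^2\ge g\phi+\eta V^2\phi^2-B|z||\tilde v| .
\end{equation}

By \eqref{eq:uv}, $F=(1+\kappa)\hat w\phi-(w-\hat w)$. Here $|w-\hat w|\le\max\{|z|-m,0\}$, which is at most $|z|$ and at most $z^2/(4m)$. Hence
\begin{equation}\label{eq:c2}
\dot S\le g\phi+AV|\phi||z|+\frac{A\bar v\,z^2}{4m(1+\kappa)},\qquad F^2\le2\Lambda^2V^2\phi^2+2z^2 .
\end{equation}
Combining \eqref{eq:c1} with the first part of \eqref{eq:c2} and using Young's inequality twice, we get
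\[
\dot S\le W+2\eta\tilde v^2-\frac\eta2V^2\phi^2+\Bigl(\frac{2A^2+B^2}{4\eta}+\frac{A\bar v}{4m(1+\kappa)}\Bigr)z^2 .
\]
The second part of \eqref{eq:c2} now gives \eqref{eq:step}.

\emph{Case 2: $i$ is a break point.} At almost every such time $F=0$ and $\dot S=0$. By Young's inequality it suffices to show that $W\ge-B|z||\tilde v|$. If $|z|\ge m$, this follows from $|c-c^*|\le I_c+I_d\le B|z|$.

Let $|z|<m$. Then $w=\hat w$, and $uv=w$ implies $v\ge w\ge m$. If $v>V_+(i)$, both one-sided limits of the control satisfy $uv>w$, either by \eqref{eq:uv} or because $u=1$ and $v>\bar v$. If $v<V_-(i)$, both satisfy $uv<w$. Each alternative contradicts $uv=w$, so $(i,v)\in\mathcal C$.

Write $P=P(i)$ and $P^*=P(i^*)$. Since $\mathcal C$ is monotone, $\tilde v(P-P^*)\ge0$. The identities
\[
\frac Pv-\frac{P^*}{v^*}=\frac{P-P^*}{v}-\frac{P^*\tilde v}{vv^*}=\frac{P-P^*}{v^*}-\frac{P\tilde v}{vv^*}
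\]
then show that
\[
\tilde v\Bigl(\frac Pv-c^*\Bigr)+\delta\tilde v^2\ \ge\ \Bigl(\delta-\frac{\min\{P,P^*\}}{vv^*}\Bigr)\tilde v^2\ \ge0 .
\]
Indeed, if the minimum is positive, then $v,v^*\ge\bar v$, and $\delta\ge P_c/\bar v^2$. Finally $c=iw/v=P/v+iz/v$ with $|iz/v|\le B|z|$, which proves the claim.

\emph{Case 3: $i<-I_d$.} Now $c=i$. Put $\Delta_v=v^*-e(i)>0$ and $\Delta_c=c^*-i>0$. From $e(c^*)<v^*$ we get $R_L\Delta_c\le\Delta_v$. Define $S'(i)=-L(\Delta_c+2\delta\Delta_v)$. Substituting $\tilde v=F+z-\Delta_v$ in $W$ gives
\[
\dot S=W-\Delta_v(\Delta_c+\delta\Delta_v)+(\Delta_c+2\delta\Delta_v)z-\delta(F+z)^2 .
\]
We have
\[
(\Delta_c+2\delta\Delta_v)|z|\le(\Delta_c+\delta\Delta_v)\Bigl(\Delta_v+\frac{z^2}{\Delta_v}\Bigr),\qquad (F+z)^2\ge\frac{F^2}2-z^2 .
\]
Therefore $\dot S\le W-\delta F^2/2+(1/R_L+2\delta)z^2$, which implies \eqref{eq:step}.

\emph{Case 4: $i>I_c$.} Now $c=0$ and $F=-w$. Write $e=e(i)$. Since $|c^*|\le Be$, we have $W\ge-{c^*}^2/(4\delta)\ge-B^2e^2/(4\delta)$. Define $S'(i)=L\lambda e$ with $\lambda=\delta+B^2/(2\delta)$. Then
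\[
\dot S=-\lambda ew=-\frac\lambda2\bigl(e^2+F^2-z^2\bigr)\le W-\frac\delta2F^2+\frac\lambda2z^2 ,
\]
and $\lambda/2\le Q$. This implies \eqref{eq:step}.

The function $S'$ is locally bounded, is continuous away from the break points, has the sign of $i-i^*$, and grows in modulus as $|i|\to\infty$. So $S$ has the stated properties.

It remains to absorb the term $Qz^2$. By \eqref{eq:unit}, $\tau\dot z=-z-\varepsilon F$, and so $\frac d{dt}(\tau z^2)\le-z^2+\varepsilon^2F^2$. This also holds for $C_L=0$, when $z=0$. Adding $Q$ times this inequality to \eqref{eq:step} gives \eqref{eq:diss} with $\mu=\eta/(4\Lambda^2)-Q\varepsilon^2$. Finally, $\eta>\eta_0$ implies
\[
\eta^2>\varepsilon^2\Lambda^2(2A^2+B^2)+4\varepsilon^2\Lambda^2Q_0\eta ,
\]
which is the statement $\mu>0$.
\end{proof}

\begin{thm}[Global Stability of the Supervised Grid]\label{thm:global}
Let $n$ units \eqref{eq:unit} be controlled by \eqref{eq:low}, \eqref{eq:sup}, each satisfying \eqref{eq:design} and $\eta_0<\delta$. Let the grid \eqref{eq:grid} be $G$-damped with
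\begin{equation}\label{eq:cond}
G_j\ge\delta_j+2\eta_{0,j},\qquad j=1,\dots,n,
\end{equation}
and suppose that it has an operating point in range. Then that point is globally asymptotically stable.

Moreover, let $\eta_j\in(\eta_{0,j},\delta_j]$ satisfy $\delta_j+2\eta_j\le G_j$, and let $S_j,Q_j$ be given by Lemma~\ref{lem:diss}. Then
\begin{equation}\label{eq:L2}
\sum_j(G_j-\delta_j-2\eta_j)\int_0^\infty\tilde v_j^2\,dt\le\mathcal H(0),\qquad
\mathcal H=\tfrac12\tilde\xi^TM\tilde\xi+\sum_j\bigl(S_j(i_j)+Q_j\tau_jz_j^2\bigr).
\end{equation}
\end{thm}

\begin{proof}
For any $\eta_j\in(\eta_{0,j},\delta_j]$, the function $\mathcal H$ is positive definite about the operating point and radially unbounded. By \eqref{eq:grid}, \eqref{eq:damped} and \eqref{eq:diss}, the terms $\tilde v_j(c_j-c_j^*)$ cancel in its derivative, and
\[
\dot{\mathcal H}\le-\alpha|\tilde\xi|^2-\sum_j(G_j-\delta_j-2\eta_j)\tilde v_j^2-\sum_j\mu_jF_j^2 .
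\]
Integration gives \eqref{eq:L2}. Under \eqref{eq:cond} we can take each $\eta_j$ so close to $\eta_{0,j}$ that
\[
\dot{\mathcal H}\le-\frac\alpha2|\tilde\xi|^2-\sum_j\mu_jF_j^2 .
\]
Hence the operating point is a stable equilibrium, all solutions are bounded and defined for $t\ge0$, and $\tilde\xi$ and $F_j$ are square integrable. Since $\dot\xi$ is bounded, $\tilde\xi\to0$. Since $\tau_j\dot z_j=-z_j-\varepsilon_jF_j$, also $z_j\to0$.

We still have to show that the currents converge. Integrate \eqref{eq:grid} over $[t,t+1]$. As the $b_j$ are independent, $\int_t^{t+1}c_j\to c_j^*$ for each unit. The oscillation of $i$ on $[t,t+1]$ tends to zero, because $F$ is square integrable. Integrating the identity $vc=P(i)+i(z+F)$ over the same interval therefore gives
\[
P(i(t))\to v^*c^*=P(i^*).
\]
For large $t$, $i<-I_d$ implies $F=v-e(i)-z\ge(v^*-e(-I_d))/2>0$. So $i\ge-I_d$ from some time on. Since $P$ is strictly increasing there, $i\to i^*$, and then $w\to w^*$.
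\end{proof}

\begin{cor}[Exact Threshold]\label{cor:exact}
Let $V\equiv\bar v>(2+r)e(I_c)$, $C_L=0$ and $\theta=\min\{\frac12,r\}$. Fix numbers $G\ge0$ and $\Gamma>0$.
\begin{enumerate}
\item If \eqref{eq:threshold} fails, every regular controller with recovery gain at least $\Gamma$ throughout Mode~2 fails to be linearly stable at some operating point in range of some linear $G$-damped grid.
\item If \eqref{eq:threshold} holds, the law \eqref{eq:low}, \eqref{eq:sup} with $\kappa=G\bar v^2/P_d$ is regular and has recovery gain at least $\Gamma$ throughout Mode~2. For any number of such units, on any grid with damping $G$ at each of them, it makes every operating point in range globally asymptotically stable.
\end{enumerate}
\end{cor}

\begin{proof}
The first part follows from Theorem~\ref{thm:limit} by letting $i^*\downarrow-I_d$.

For the second part, \eqref{eq:threshold} gives $\kappa\ge r$ and $1+\kappa\ge\Gamma$. Since $\delta=G$ and $\eta_0=0$, Theorem~\ref{thm:global} applies. Near a Mode~1 point the unit slides on $i=I_c$, so $K=0$. Near a Mode~2 point $F=(1+\kappa)w\phi(y)$, where $\phi$ is $C^1$ near zero with $\phi(0)=0$ and $\phi'(0)=1$. Hence $K=(1+\kappa)w^*/(L\bar vs)$, and the recovery gain is $1+\kappa$.
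\end{proof}

The last computation does not use $C_L=0$. So, for $V\equiv\bar v$, $\varepsilon<1$ and a unit satisfying \eqref{eq:design} and $\eta_0<\delta$, the least damping compatible with the recovery gain $1+\kappa$ lies in the interval
\begin{equation}\label{eq:bracket}
\Bigl[\ \delta-\varepsilon(1+\kappa)\frac{P_d}{\bar v^2},\ \ \delta+2\eta_0\ \Bigr].
\end{equation}
Its length is $O(\varepsilon)$ when the other parameters are fixed.

The physical switch is binary. In a PWM implementation with period $T$, the law \eqref{eq:sup} is evaluated at the start of each period, and $u\in\{0,1\}$ has that mean value over the period.

\begin{cor}[PWM Implementation]\label{cor:pwm}
Under the hypotheses of Theorem~\ref{thm:global}, fix a bounded set of initial states and a neighbourhood of the operating point. For all sufficiently small $T$, every solution of the PWM system from that set enters the neighbourhood and eventually stays in it.
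\end{cor}

\begin{proof}
Write the plant as $\dot x=f_0(x)+\sum_jf_j(x)u_j$, where $f_0$ is locally Lipschitz and the other $f_j$ are linear. Let $\dot x\in\mathcal F(x)$ be the closed loop of Theorem~\ref{thm:global}, and let $\mathbb B$ be the closed unit ball.

Let $\bar u_j$ be the sampled duty cycle and $\psi_j(t)=\int_0^t(u_j-\bar u_j)$, so that $|\psi_j|\le T$. The variable $\hat x=x-\sum_jf_j(x)\psi_j$ satisfies
\[
\dot{\hat x}=f_0(x)+\sum_jf_j(x)\bar u_j-\sum_j\psi_jf_j(\dot x).
\]
While $x$ stays in a fixed compact set, $\hat x$, $x$ and the last sample differ by $O(T)$. Thus $\dot{\hat x}\in\mathcal F(\hat x+\gamma\mathbb B)+\gamma\mathbb B$ with $\gamma=O(T)$.

We now use the following robustness property~\cite[Chapter~7]{gst}. Let $\mathcal F$ be upper semicontinuous with nonempty compact convex values, and let $x^*$ be globally asymptotically stable. Then there is a class $\mathcal{KL}$ function $\omega$ such that, for each compact set of initial states and each $\nu>0$, all solutions of the perturbed inclusion with $\gamma$ small enough satisfy $|\hat x(t)-x^*|\le\omega(|\hat x(0)-x^*|,t)+\nu$.

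Choose the fixed compact set so large that this bound keeps $x$ in its interior. The estimate then holds for all $t\ge0$, and the claim follows.
\end{proof}

\begin{rem}[Current limits]
Suppose that $-I_d\le i\le I_c$ and $e(-I_d)\le w\le e(I_c)$ initially. These bounds persist as long as $v\ge w_+$. Indeed, for $w_-<w<w_+$ the law \eqref{eq:sup} gives $F<0$ above $I_c$ and $F>0$ below $-I_d$, while $w$ is a first-order filtered version of $e(i)$.
\end{rem}

\begin{rem}[Information used]
The law uses the three local measurements, the specification, the bounds $w_\pm$ and the gain. The values of $L$, $C_L$, $R_L$ and $E_L$ enter only through the inequalities to be checked. Each unit checks \eqref{eq:cond} by itself.
\end{rem}

\begin{rem}[Scope]
As in~\cite{ccr}, the converter is lossless and the measurements are exact. Losses or an error in $w$ shift the Mode~2 voltage; by \eqref{eq:uv}, a small relative error is divided by $1+\kappa$. Constant power loads are covered if they have an undervoltage cut-off and \eqref{eq:damped} still holds. Theorem~\ref{thm:limit} concerns one controller for the whole class of grids, with the HV capacitance unknown. It does not restrict a controller that is tuned to a known grid, or that identifies the grid and retunes itself.
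\end{rem}

\section{Numerical estimates for the aircraft case study}\label{sec:numbers}
The figures in this Section come from the formulas above, and no simulation is involved. Table~\ref{tab:data} lists the data of~\cite{ccr}, together with our choice of the discharge limit and of the design constants.

\begin{table}[htb]
\centering
\begin{tabular}{ll}
\toprule
Plant of \cite{ccr} & $E_H=270$\,V, $E_L=28$\,V, $R_H=R_L=0.1\,\Omega$, $L=10$\,mH, $C_H=0.8$\,mF, $C_L=0.4$\,mF\\
Objectives of \cite{ccr} & $I_c=10$\,A, $I_{OL}=16$\,A, hence $\bar v=268.4$\,V\\
Design & $I_d=60$\,A, $w_-=11$\,V, $w_+=40$\,V, $\kappa=250$, $\theta=0.01$\\
Derived & $P_c=290$\,W, $P_d=1320$\,W, $m=11$\,V, $\Lambda\approx38.26$,\\
& $A\approx2.854$\,S, $B\approx6.364$\,S, $Q_0\approx19.23$\,S, $\delta\approx4.581$\,S, $\eta_0\approx0.1333$\,S\\
\bottomrule
\end{tabular}
\caption{Parameters of the case study}\label{tab:data}
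\end{table}

\subsection{Scenario 1: unknown load}
By \eqref{eq:bracket}, the damping needed for the recovery gain $251$ lies between $4.57$\,S and $4.85$\,S. The generator alone provides $G=10$\,S.

For every $R_D\ge6\,\Omega$ there is an operating point in range. To see this, note that the current $(E_H-v)/R_H-v/R_D$ available to the unit exceeds $-P_d/v$ at $v=0.99\,\bar v$ and is negative at $v=E_H$. Theorem~\ref{thm:global} therefore gives global asymptotic stability for all these loads, which include the interval $[15,300]\,\Omega$ considered in~\cite{ccr}. The conclusion remains true for any number of such sections tied by lossy $RL$ lines, as long as the joint operating point is in range.

\subsection{Scenario 2: large load variation}
The ROA estimates of~\cite{ccr} do not cover a jump from $17\,\Omega$ to $15\,\Omega$, and the generator limit is there raised temporarily to $17.5$\,A. Consider the larger jump from the steady state at $300\,\Omega$ directly to $15\,\Omega$, with the limit kept at $16$\,A.

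The new operating point is in Mode~2, with $-19.6\,\mathrm A<i^*<0$. Since $y^*=0$, \eqref{eq:S} gives
\[
S(I_c)=\frac{L}{1+\kappa}\int_{i^*}^{I_c}\frac{P(i)-P(i^*)}{e(i)}\,di\ \le\ \frac{L(I_c-i^*)^2}{2(1+\kappa)} .
\]
Initially $z=0$ and $|\tilde v|\le1.6$\,V, so $\mathcal H(0)<0.0185$\,J. With $\eta=0.14$\,S, the bound \eqref{eq:L2} becomes
\[
\int_0^\infty(I_g-I_{OL})^2\,dt\le0.37\ \mathrm{A^2s}.
\]
The generator current thus spends less than $1.5$\,s in total outside the band $I_{OL}\pm0.5$\,A used in~\cite{ccr}, against an overload allowance of $5$\,s.

\section{Conclusions}\label{sec:concl}
Two effects limit a supervised battery converter on an unknown damped grid. Charging at constant current makes it a constant power load, and discharging gives it a right half-plane zero. Together they lead to the threshold \eqref{eq:threshold} for every regular controller. Under the stated conditions on the step-up ratio and the steady voltages, a memoryless law attains this threshold with global stability, exactly when there is no LV capacitor and up to an explicit correction when there is a small one. The supervisor then needs no ROA estimates, dwell times or relaxed limits. The exact threshold in the presence of the LV capacitor, and the case of unknown converter losses, remain open.

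\begin{thebibliography}{99}
\bibitem{beneux} G. Beneux, P. Riedinger, J. Daafouz and L. Grimaud. Adaptive stabilization of switched affine systems with unknown equilibrium points: application to power converters. \emph{Automatica}, 99:82--91, 2019.
\bibitem{braitor} A.-C. Braitor, G. Konstantopoulos and V. Kadirkamanathan. Stability analysis and nonlinear current-limiting control design for DC micro-grids with CPLs. \emph{IET Smart Grid}, 3(3):355--366, 2020.
\bibitem{brune} O. Brune. Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency. \emph{J. Math. and Physics}, 10:191--236, 1931.
\bibitem{ccr} A. Cavallo, G. Canciello and A. Russo. Integrated supervised adaptive control for the More Electric Aircraft. arXiv:2001.06337, 2020.
\bibitem{colgate} J. E. Colgate and N. Hogan. Robust control of dynamically interacting systems. \emph{Int. J. Control}, 48(1):65--88, 1988.
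\bibitem{cucuzzella} M. Cucuzzella, R. Lazzari, Y. Kawano, K. C. Kosaraju and J. M. A. Scherpen. Robust passivity-based control of boost converters in DC microgrids. arXiv:1902.10273, 2019.
\bibitem{fang} L. Fang, R. Ortega and R. Gri\~n\'o. Voltage control of the boost converter: PI vs.\ nonlinear passivity-based control. arXiv:2505.23112, 2025.
\bibitem{filippov} A. F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{gst} R. Goebel, R. G. Sanfelice and A. R. Teel. \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.
\bibitem{hernandez} M. Hernandez-Gomez, R. Ortega, F. Lamnabhi-Lagarrigue and G. Escobar. Adaptive PI stabilization of switched power converters. \emph{IEEE Trans. Control Syst. Technol.}, 18(3):688--698, 2010.
\bibitem{hines} G. H. Hines, M. Arcak and A. K. Packard. Equilibrium-independent passivity: a new definition and numerical certification. \emph{Automatica}, 47(9):1949--1956, 2011.
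\bibitem{malan} A. J. Malan, J. Ferguson, M. Cucuzzella, J. M. A. Scherpen and S. Hohmann. Passivation of clustered DC microgrids with non-monotone loads. arXiv:2404.19520, 2024.
\bibitem{monir} N. Monir, M. S. Sadabadi and S. Soudjani. Passivity-based decentralized safe policy synthesis for DC microgrids. arXiv:2612.04182, 2026.
\bibitem{nahata} P. Nahata, R. Soloperto, M. Tucci, A. Martinelli and G. Ferrari-Trecate. A passivity-based approach to voltage stabilization in DC microgrids with ZIP loads. \emph{Automatica}, 113:108770, 2020.
\bibitem{rodriguez} H. Rodriguez, R. Ortega, G. Escobar and N. Barabanov. A robustly stable output feedback saturated controller for the boost DC-to-DC converter. \emph{Systems \& Control Letters}, 40(1):1--8, 2000.
\bibitem{sanders} S. R. Sanders and G. C. Verghese. Lyapunov-based control for switched power converters. \emph{IEEE Trans. Power Electron.}, 7(1):17--24, 1992.
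\bibitem{sarlioglu} B. Sarlioglu and C. T. Morris. More electric aircraft: review, challenges, and opportunities for commercial transport aircraft. \emph{IEEE Trans. Transp. Electrif.}, 1(1):54--64, 2015.
\bibitem{schonberger} J. Sch\"onberger, R. Duke and S. D. Round. DC-bus signaling: a distributed control strategy for a hybrid renewable nanogrid. \emph{IEEE Trans. Ind. Electron.}, 53(5):1453--1460, 2006.
\bibitem{seron} M. M. Seron, J. H. Braslavsky and G. C. Goodwin. \emph{Fundamental Limitations in Filtering and Control}. Springer, 1997.
\bibitem{sun} Z. Sun, S. Jiang, X. Peng, X. He and H. Geng. Passivity-based decentralized stability criterion and active-damping design for DC microgrids. arXiv:2611.30503, 2026.
\bibitem{youla} D. C. Youla and M. Saito. Interpolation with positive-real functions. \emph{J. Franklin Inst.}, 284(2):77--108, 1967.
\bibitem{zonetti} D. Zonetti, G. Bergna-Diaz, R. Ortega and N. Monshizadeh. PID passivity-based droop control of power converters: large-signal stability, robustness and performance. arXiv:2101.05047, 2021.
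\end{thebibliography}
\end{document}
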